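# How much weight do the labels need in self-training? A sharp threshold for one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative self-training fits each student to true labels, with weight $\lambda$, and to its teacher's pseudo labels, with weight $1-\lambda$. The guarantees of Zhang et al. (2022) for one-hidden-layer ReLU networks require $\lambda>1/2$, although pooling in a large unlabeled set makes $\lambda$ much smaller. We prove that $1/2$ is a true threshold for every well-conditioned ground truth of large width $K$. Above it, self-training with exactly trained students converges from every initial teacher. Below $1/2-O(K^{-1/2})$, an open set of teachers never recovers, however much data is used and even if every student is a global minimizer. Below the threshold we also prove convergence within a radius of order $\lambda^{-1/2}K^{-1/4}$, and we show that this order is exact for orthonormal ground truths.

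## 1 Introduction

Self-training lets a teacher label the unlabeled data, trains a student on both kinds of labels, and repeats with the student as teacher. Zhang et al. (2022) analyze this loop for ReLU networks with $K$ hidden neurons and Gaussian inputs. Their first teacher lies within $O(1/K)$ of the ground truth, and their error bound carries a factor $2(1-\lambda)$. For large $K$, their hypotheses force $\lambda>1/2$.

Their image experiment instead gives $N$ labeled and $M$ unlabeled samples the pooled weight $\lambda=N/(N+M)$, with $M$ as large as $10N$. This suggests that the condition comes from the proof. Linear regression suggests the same: at the population level each round multiplies the error by $1-\lambda$, so any positive weight works.

We ask whether the labels really have to outweigh the pseudo labels, and how good the first teacher must be when they do not.

**Contributions.**

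**1. The threshold is one half.** Global convergence holds for $\lambda>1/2$ and fails for $\lambda\le 1/2-O(K^{-1/2})$. The failure occurs for every well-conditioned ground truth and every inner solver that does not increase the training objective.

**2. Below the threshold, orientation decides the outcome.** An accurate teacher matches the true neurons up to sign. With exact students, it leads to the ground truth if and only if all its signs are correct.

**3. The radius of convergence.** For orthonormal ground truths and fixed $\lambda<1/2$, the radius is $\Theta(\lambda^{-1/2}K^{-1/4})$. At this scale self-training can take a correctly oriented teacher, reverse one neuron, and keep the mistake forever.

### 1.1 Related works

**Self-training and retraining.** Iterated self-labeling has been analyzed for kernel and linear models (Mobahi et al., 2020; Borup & Andersen, 2021; Wu et al., 2026). Johnson & Zhang (2020) interpret self-distillation as descent in function space, a view we use. Yamamoto & Wainwright (2026) study a proximal student–teacher scheme whose fixed points do not depend on the step size. In our problem they do. Bertrand et al. (2024) give a sufficient share of real data for local stability when generative models are retrained. We know of no earlier matching upper and lower bounds on the label weight, or on the radius of convergence, for self-training a ReLU network.

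**Nonconvex projections.** Projection onto a nonconvex set costs at most a factor of two. This argument is standard in signal recovery (Blumensath, 2011; Oymak et al., 2018), and Theorem 1 uses it. Our main work is the converse.

**ReLU landscapes.** Safran & Shamir (2018) certify spurious local minima for orthonormal and nearly orthonormal ground truths with $6\le K\le20$. Arjevani & Field (2021) use symmetry to construct families at large width, including one with a single negated neuron. Huang et al. (2026) organize such minima by the number of negated neurons and describe how the other neurons compensate. We borrow this mechanism. A local minimum need not trap a student that is optimized globally, however. We show, without symmetry, that one does so almost up to the largest possible weight.

Section 2 sets up the problem and Section 3 states the results. Section 4 relates them to published experiments. The Appendix contains the proofs.

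## 2 Formalizing the question: model, algorithm, and notation

**Model and assumptions.** For $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$ with $d\ge K\ge2$, let
$$g(W;x)=\frac1K\sum_{j=1}^K\max\{\langle w_j,x\rangle,0\}.$$
Labels are $g(W^*;x)$, where the singular values of $W^*$ lie in $[1,\kappa]$. We draw $N$ labeled inputs from $\mathcal N(0,\delta^2I)$ and $M$ unlabeled inputs from $\mathcal N(0,\tilde\delta^2I)$, and reuse them in every round.

Suppose the two mean squared losses receive weights $\lambda_0$ and $1-\lambda_0$. By homogeneity we may take $\delta=\tilde\delta=1$ and use the effective weight
$$\lambda=\frac{\lambda_0\delta^2}{\lambda_0\delta^2+(1-\lambda_0)\tilde\delta^2}\in(0,1).$$
This is $\hat\lambda$ in Zhang et al. (2022).

We rescale the network and split it into even and odd parts:
$$f_W(x):=2K\,g(W;x)=A_W(x)+\langle W\mathbf 1,x\rangle,\qquad A_W(x)=\sum_j|\langle w_j,x\rangle|. \tag{1}$$
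Write $f_*=f_{W^*}$. For functions, $\|\cdot\|$ is the standard Gaussian $L^2$ norm, and $\|\cdot\|_N,\|\cdot\|_M$ are the empirical norms. The *error* of a network $f$ is $\mathcal E=\|f-f_*\|$, so the test loss of $g$ is $\mathcal E^2/(4K^2)$.

**Iterative self-training.** Given the teacher $f_\ell=f_{W^{(\ell)}}$, with error $\mathcal E_\ell$, the student is trained on
$$F(h)=\lambda\|h-f_*\|_N^2+(1-\lambda)\|h-f_\ell\|_M^2. \tag{2}$$
We consider two kinds of runs.

- In a **descent run**, $f_{\ell+1}$ is any width-$K$ network with $F(f_{\ell+1})\le F(f_\ell)$.
- In an **exact run**, $f_{\ell+1}$ is any global minimizer of $F$ among width-$K$ networks.

Minimizers exist because the attainable output vectors form a finite union of polyhedral cones. Every exact run is a descent run. We identify weight matrices that differ by a permutation of neurons.

**Orientation.** Let $\mathcal B=\{W:\|W-W^*\|_F\le1/4\}$. For $s\in\{\pm1\}^K$, the network with neurons $s_jw_j$ is
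$$f_{W,s}=A_W+\langle Ws,x\rangle.$$
We call $\mathcal G_s=\{f_{W,s}:W\in\mathcal B\}$ a *sheet*. A network is **aligned** if it lies in $\mathcal G_{\mathbf 1}$, and **reversed** if it lies in another sheet. A reversed network has a neuron at distance more than $1$ from every true neuron.

## 3 Theoretical results

Positive constants $c,C$ depend only on $\kappa$ and may change between lines. The constant $c_0=c_0(\kappa)$ is fixed and sufficiently small. Each theorem restricts a sampling accuracy $\eta\in(0,1/2]$, and we assume
$$\min\{N,M\}\ge CK^2d\,\eta^{-2}\log^2(K/\eta). \tag{3}$$
All conclusions hold on one event of probability at least $1-2e^{-Kd}$, simultaneously for all teachers and rounds.

### 3.1 Informal summary of the findings

For exact runs with fixed $\lambda$, large $K$ and enough data, the outcomes are as follows.

| First teacher | $\lambda>1/2$ | $\lambda<1/2$ |
|---|---|---|
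| Aligned, error $\ll K^{-1/4}$ | converges to $W^*$ | converges to $W^*$ |
| Reversed, error $\ll K^{-1/4}$ | converges to $W^*$ | stays reversed |
| Aligned, error of order $K^{-1/4}$ | converges to $W^*$ | can become permanently reversed |
| Arbitrary | converges to $W^*$ | can fail |

### 3.2 Formal theory of the threshold

*Takeaways of Theorem 1:* When the labels carry more than half of the weight, exact self-training needs no initialization.

**Theorem 1.** Let $\epsilon>0$, $\lambda\ge1/2+\epsilon$ and $\eta\le\epsilon/2$. Every exact run, from any $W^{(0)}$, satisfies
$$\mathcal E_{\ell+1}\le2(1-\lambda)\frac{1+\eta}{1-\eta}\,\mathcal E_\ell\le(1-\epsilon)\mathcal E_\ell .$$
For all large $\ell$ we also have $\|W^{(\ell)}-W^*\|_F\le C\mathcal E_\ell$.

*Takeaways of Theorem 2:* Just below one half there is a trap that no descent run can leave. It contains a local minimizer of the supervised problem that produces the first teacher.

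**Theorem 2.** Let $0<\epsilon<1/2$ and $\zeta=c_0\epsilon$. Assume $K\ge\zeta^{-2}$ and $\eta\le\zeta$. Let $D$ be the least error of a reversed network, and let $\mathcal T$ be the set of reversed networks with error below $(1+3\zeta)D$.

1. We have $cK^{-1/2}\le D\le CK^{-1/2}$. The set $\mathcal T$ is open in weight space and contains a local minimizer of the labeled risk $\|f-f_*\|_N^2$.
2. Every descent run started in $\mathcal T$ with $\lambda\le1/2-\epsilon$ stays reversed. In particular, $\mathcal E_\ell\ge D$ and $\|W^{(\ell)}-W^*\|_F>1$ for all $\ell$.

The weight in part 2 may vary between rounds within $(0,1/2-\epsilon]$.

**More unlabeled data can destroy global convergence.** Take the pooled weight $\lambda=N/(N+M)$, a fixed $\epsilon\in(0,1)$, large $K$, and $N,M\ge C_\epsilon K^2d\log^2K$. Exact self-training then converges from every teacher if $M\le(1-\epsilon)N$. It fails on an open set of teachers if $M\ge(1+\epsilon)N$.

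### 3.3 Formal theory of the radius of convergence

*Takeaways of Theorem 3:* Any positive label weight suffices for an accurate aligned teacher. A weight below one half never repairs an accurate reversed teacher.

**Theorem 3.** Put $R=c_0\min\{1,\lambda^{-1/2}K^{-1/4}\}$.

1. Let $\lambda\in(0,1)$ and $\eta\le c_0K^{-1/4}$. Every exact run from an aligned teacher with $\mathcal E_0\le R$ stays aligned and satisfies $\mathcal E_\ell\le(1-\lambda/2)^\ell\mathcal E_0$. If $\eta\le c_0K^{-3/4}$, the same statement holds with $\|W^{(\ell)}-W^*\|_F$ in place of $\mathcal E_\ell$ for all $\ell\ge0$.
2. Let $\epsilon>0$, $\lambda\le1/2-\epsilon$ and $\eta\le c_0\epsilon K^{-1/4}$. Every exact run from a reversed teacher with $\mathcal E_0\le c_0\epsilon K^{-1/4}$ stays reversed.

*Takeaways of Theorem 4:* The radius $R$ has the right order in both $K$ and $\lambda$.

**Theorem 4.** Let $W^*$ have orthonormal columns and fix $\lambda\in(0,1/2)$. Assume $K\ge K_0(\lambda)$ and $\eta\le K^{-1/3}$. There is an aligned teacher with
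$$\mathcal E_0+\|W^{(0)}-W^*\|_F\le C\lambda^{-1/2}K^{-1/4}$$
from which every exact run has $f_\ell\in\mathcal G_{(-1,1,\dots,1)}$ for all $\ell\ge1$. Here $C$ is absolute.

**Scope.** Theorems 1, 3 and 4 concern exact students and say nothing about the cost of training them. They do not replace the gradient-method analysis of Zhang et al. (2022). The trap in Theorem 2 is far from $W^*$ in weights, but its test loss is small, of order $K^{-3}$.

### 3.4 The main proof idea

With infinite data, the student is the network nearest to $\tau=\lambda f_*+(1-\lambda)f_\ell$. By (1), negating a neuron changes only the linear part of a network. The $K$ neurons can cancel this change by moving $O(1/K)$ each. Neighboring sheets are therefore only about $K^{-1/2}$ apart as sets of functions, and they turn out to be nearly parallel.

For a reversed teacher, $\tau$ lies a fraction $\lambda$ of the way from the teacher's sheet to the correct one. The correct sheet is nearer only when $\lambda>1/2$.

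The sheets also have bounded curvature. For a teacher at distance $r$, the point $\tau$ deviates toward other sheets by $O(\lambda r^2)$. This matches their spacing when $r\asymp\lambda^{-1/2}K^{-1/4}$.

## 4 Relation to empirical results

We report no new experiments. Safran & Shamir (2018) found that gradient descent on the supervised population loss reached a spurious minimum in 94% of runs at $K=20$, so suboptimal first teachers are a realistic concern in this model. The minima observed by Huang et al. (2026) contain negated neurons, as our trap does. Our constants are not explicit, so we make no numerical prediction at those widths.

## 5 Conclusion

For one-hidden-layer ReLU networks, an accurate aligned teacher needs no lower bound on the label weight, while convergence from all teachers requires a weight of at least $1/2-o(1)$. We proved the matching upper bound on the radius only for orthonormal ground truths. Extending it to all well-conditioned ones remains open, as do noisy labels and wider students.

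# Appendix

## A Notations and preliminary lemmas

We write $|u|$ for the Euclidean norm, $\bar u=u/|u|$, $\rho=2/\pi$ and $m(W)=\sum_j|w_j|$. Thus $\mathbb EA_W=\sqrt\rho\,m(W)$. Even and odd functions are orthogonal, and we identify a linear function with its coefficient vector. The lemmas are proved in Appendix F.

**Lemma 1 (even part).** Let $W\in\mathcal B$, $U\in\mathbb R^{d\times K}$ and $\xi=A_U-A_W$.

(a) After permuting and negating columns of $U$, we have $\|U-W\|_F\le C\|\xi\|$.

(b) If $U\in\mathcal B$, then $\|\xi\|\le C\|U-W\|_F+|m(U)-m(W)|$.

(c) The function $H_\xi(v)=\mathbb E[|\langle v,x\rangle|\,\xi(x)]$ satisfies $\|\nabla^2H_\xi(v)\|_{\rm op}\le C\|\xi\|/|v|$ for $v\neq0$. Hence, for $W_0,W_1\in\mathcal B$ and $t\in[0,1]$,
$$\big|\langle tA_{W_0}+(1-t)A_{W_1}-A_{tW_0+(1-t)W_1},\,\xi\rangle\big|\le Ct(1-t)\|W_0-W_1\|_F^2\|\xi\|. \tag{4}$$

**Lemma 2 (sheets).** Let $U,W\in\mathcal B$.

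(a) We have $\|U-W\|_F\le C\|A_U-A_W\|$ and $|s-s'|\le C\sqrt K\,\|f_{U,s'}-f_{W,s}\|$. Every network with error at most $c$ lies on a sheet.

(b) If $W'=W+ys^\top/K\in\mathcal B$, then $W's=Ws+y$ and $\|A_{W'}-A_W\|\le C|y|/\sqrt K$.

**Lemma 3 (sampling).** Under (3), the following holds with probability at least $1-2e^{-Kd}$. For both samples $n\in\{N,M\}$, and all $\xi,\xi'$ of the form $f_U-f_{W,s}$ with $W\in\mathcal B$ and $U$ arbitrary,
$$|\langle\xi,\xi'\rangle_n-\langle\xi,\xi'\rangle|\le\eta\|\xi\|\|\xi'\|.$$

We work on this event from now on. In a descent run,
$$\lambda\|f_{\ell+1}-f_*\|_N^2\le F(f_{\ell+1})\le F(f_\ell)=\lambda\|f_\ell-f_*\|_N^2.$$
So the labeled risk never increases, and Lemma 3 gives
$$\mathcal E_\ell\le(1+2\eta)\mathcal E_0\quad\text{for all }\ell. \tag{5}$$

For a teacher $f=f_{W,s}$ with $W\in\mathcal B$ and error $\mathcal E$, define
$$r=\|W-W^*\|_F,\qquad W^{[\lambda]}=\lambda W^*+(1-\lambda)W,$$
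$$p=A_{W^{[\lambda]}}+\langle\lambda W^*\mathbf 1+(1-\lambda)Ws,\,x\rangle,\qquad J=\lambda A_{W^*}+(1-\lambda)A_W-A_{W^{[\lambda]}}.$$
Then $r\le C\mathcal E$ and $\lambda f_*+(1-\lambda)f=p+J$.

**Lemma 4 (one round).** Let $\eta\le c$. Let $h$ be any network and let $h'$ lie on a sheet. Put $\Delta=\|h-p\|$ and $\Delta'=\|h'-p\|$. Then
$$\|h-f_*\|\le\Delta+(1-\lambda)\mathcal E+C\lambda r^2,\qquad\|f-p\|\le\lambda\mathcal E+C\lambda r^2. \tag{6}$$
If $F(h)\le F(h')$, then also
$$\Delta^2-2\langle J,h-p\rangle\le\Delta'^2-2\langle J,h'-p\rangle+C\eta(\Delta+\Delta')(\Delta+\Delta'+\lambda\mathcal E), \tag{7}$$
$$\Delta\le(1+C\eta)\Delta'+C\lambda(r^2+\eta\mathcal E). \tag{8}$$

**Lemma 5 (reflection).** Let $\lambda\le1/2$ and $\beta=\lambda/(1-\lambda)$. Suppose the teacher $f$ is reversed, $h$ is aligned, and both have error at most $\vartheta\le c$. Then $\|h-p\|\ge cK^{-1/2}$, and some $h'$ on the teacher's sheet satisfies
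$$\|h'-p\|\le(\beta+C\vartheta)\|h-p\|.$$

## B Proof of Theorem 1

Put $\xi=f_\ell-f_*$ and $\xi'=f_{\ell+1}-f_*$. The inequality $F(f_{\ell+1})\le F(f_*)$ reads
$$\lambda\|\xi'\|_N^2+(1-\lambda)\|\xi'\|_M^2\le2(1-\lambda)\langle\xi',\xi\rangle_M.$$
By Lemma 3, $(1-\eta)\|\xi'\|\le2(1-\lambda)(1+\eta)\|\xi\|$. The resulting factor is at most $(1-2\epsilon)/(1-2\eta)\le1-\epsilon$.

Once $\mathcal E_\ell<cK^{-1/2}$, Lemma 2(a) shows that $f_\ell$ is aligned and bounds its weight error. ∎

## C Proof of Theorem 2

**Part 1.** Lemma 2(a) gives $D\ge cK^{-1/2}$. For the upper bound, apply Lemma 2(b) with $W=W^*$, $s=(-1,1,\dots,1)$ and $y=2w_1^*$. The resulting reversed network has the same odd part as $f_*$, and its error is at most $CK^{-1/2}$.

If $f_{W,s}\in\mathcal T$, then $\|W-W^*\|_F\le CD<1/4$. Hence $\mathcal T$ is open. Now minimize the labeled risk over the compact set of reversed networks. By Lemma 3 a minimizer has error at most $(1+2\eta)D$. It lies in the open set $\mathcal T$, so it is a local minimizer among all networks.

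**Part 2.** By (5), every iterate has error at most $(1+C\zeta)D\le C\zeta$, and so lies on a sheet. Suppose that a reversed teacher $f$ has an aligned student $h$.

Apply (8) with $h'=f$, and then (6). Since $r^2\le C\zeta D$, we get
$$\Delta=\|h-p\|\le(1+C\zeta)\lambda D.$$
Lemma 5 gives $\Delta\ge cK^{-1/2}$. Thus $\lambda\ge c$, with $c$ independent of $c_0$.

Let $h'$ now be the reversed network supplied by Lemma 5. By (6) and $1-\beta\ge2\epsilon$,
$$\|h'-f_*\|\le(\beta+C\zeta)\Delta+(1-\lambda)\mathcal E+Cr^2\le(1-2\epsilon\lambda+C\zeta)D.$$
For small $c_0$ this is less than $D$, which contradicts the definition of $D$. ∎

## D Proof of Theorem 3

**Part 1.** Let $\Omega$ denote the teacher's $\mathcal E$ in the first version and its $r$ in the second. Assume $\Omega\le R$. An aligned teacher has $\mathcal E\le2\sqrt K\,r$. In both versions, therefore, $r\le C\Omega$ and $\eta\mathcal E\le2R\Omega$.

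Here $p=f_{W^{[\lambda]}}$ is itself an aligned network. Taking $h'=p$ in (8), the student $h$ satisfies
$$\Delta\le C\lambda R\,\Omega\le Cc_0^2K^{-1/2}.$$
By Lemma 1(a), $h=f_{U,s'}$ with $\|U-W^{[\lambda]}\|_F\le C\Delta$, so $U\in\mathcal B$. Lemma 2(a) then forces $s'=\mathbf 1$.

We bound the student's error by (6), and its weight distance by $(1-\lambda)r+C\Delta$. In either version, its value of $\Omega$ is at most $(1-\lambda+C\lambda R)\Omega\le(1-\lambda/2)\Omega$. Induction finishes the proof.

**Part 2.** By (5), all errors are at most $\vartheta=2c_0\epsilon K^{-1/4}$, so all iterates lie on sheets. Suppose that a reversed teacher has an aligned student. Inserting the network of Lemma 5 into (8) gives
$$\Delta\le(1+C\eta)(1-2\epsilon+C\vartheta)\Delta+C\vartheta^2\le(1-\epsilon)\Delta+C\vartheta^2.$$
Hence $\Delta\le Cc_0^2K^{-1/2}$. For small $c_0$ this contradicts the lower bound in Lemma 5. ∎

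## E Proof of Theorem 4

Rotate so that $w_j^*=e_j$, and regard $\mathbb R^K$ as a subspace of $\mathbb R^d$. The symbols $O$ and $o$ refer to $K\to\infty$. They may depend on $\lambda$, but they are uniform in $d$ and $\ell$.

Take $W^{(0)}=W^*+V$, where
$$v_j=(-1)^j\theta K^{-3/4}z,\qquad z=e_1+\bar{\mathbf 1},\qquad\theta^2=\frac{2(1+\rho)}{\rho\lambda(1-\lambda)}.$$
Then $\|V\|_F\le2\theta K^{-1/4}$. Both $|V\mathbf 1|$ and $m(W^{(0)})-m(W^*)=\sum_jV_{jj}+O(\|V\|_F^2)$ are $O(K^{-1/2})$. Lemma 1(b) gives the stated bound on $\mathcal E_0$. By (5), every iterate lies on a sheet and has $\mathcal E,r=O(K^{-1/4})$.

We prove by induction that $f_\ell=f_{W,s}$, where
$$W=W^*+(1-\lambda)^\ell V+Z,\qquad\|Z\|_F\le C_1\lambda^{-1}K^{-1/2},$$
and where $b:=\mathbf 1-s$ equals $0$ for $\ell=0$ and $2e_1$ for $\ell\ge1$. The constant $C_1=C_1(\lambda)$ is fixed in Step 1.

**Step 1: locating the student.** Apply Lemma 2(b) to $W^{[\lambda]}$ with $y=\lambda b$. This gives a network in $\mathcal G_s$ within $O(K^{-1/2})$ of $p$. By (8), the student $h$ also has $\Delta=O(K^{-1/2})$. Lemma 2(a) then gives
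$$h=f_{W^{[\lambda]}+Y,\,s'},\qquad\|Y\|_F\le C_1K^{-1/2},$$
and shows that $b'=\mathbf 1-s'$ has $O(1)$ nonzero entries.

The bound on $Z$ was not used in choosing $C_1$. The next value of $Z$ is $(1-\lambda)Z+Y$, which satisfies the required bound. It remains to prove $b'=2e_1$.

**Step 2: expanding the objective.** In this step, $Y$ is any matrix for which $\xi=A_{W^{[\lambda]}+Y}-A_{W^{[\lambda]}}$ satisfies $\|Y\|_F+\|\xi\|=O(K^{-1/2})$. Split $Y$ into its diagonal $Y^{\rm d}$, the off-diagonal part $Y^{\rm o}$ of its top $K\times K$ block, and the remaining rows $Y^\perp$. Put
$$Q(S)=\|S\|_F^2+\rho\langle S,S^\top\rangle,\qquad\alpha=2(1-\lambda)^{2\ell},\qquad Y_0=\alpha K^{-1/2}(zz^\top)^{\rm o}.$$
We claim that
$$\|\xi\|^2-2\langle J,\xi\rangle=Q(Y^{\rm o}-Y_0)+\|Y^\perp\|_F^2+\Gamma(Y^{\rm d})+o(1/K), \tag{9}$$
where the function $\Gamma$ depends on $Y$ only through $Y^{\rm d}$.

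*The quadratic term.* Let $\xi_Y=\sum_j\langle y_j,x\rangle\operatorname{sgn}(x_j)$, the $L^2$ limit of $(A_{W^*+tY}-A_{W^*})/t$. By Lemma 1(c), $\nabla H_{\xi'}$ is $C\|\xi'\|$-Lipschitz within distance $1/4$ of each $e_j$. This holds for $\xi'=\xi$ and, by passing to the limit, for $\xi'=\xi_Y$. For either choice,
$$\langle\xi-\xi_Y,\xi'\rangle=\sum_j\int_0^1\big\langle\nabla H_{\xi'}(w_j^{[\lambda]}+ty_j)-\nabla H_{\xi'}(e_j),\,y_j\big\rangle dt=O(K^{-3/4})\|\xi'\|.$$
Subtracting the two instances gives $\|\xi-\xi_Y\|=o(K^{-1/2})$. By parity in each coordinate,
$$\|\xi_Y\|^2=\|\xi_{Y^{\rm d}}\|^2+Q(Y^{\rm o})+\|Y^\perp\|_F^2.$$

*The linear term.* By Taylor's formula, $\langle J,\xi\rangle$ equals $\lambda(1-\lambda)/2$ times a weighted average over $t\in[0,1]$ of
$$\sum_j(w_j-e_j)^\top\,\nabla^2H_\xi\big(e_j+t(w_j-e_j)\big)\,(w_j-e_j).$$
Replacing the two outer factors by $(1-\lambda)^\ell v_j$ costs $O(\|\xi\|\|Z\|_FK^{-1/4})=o(1/K)$.

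Fix $j\ne1$ and $v=e_j+t(w_j-e_j)$. We use the explicit Hessian (13) and the gradient (14) from Appendix F.1, with $a=z$. Here $|v|=1+o(1)$ and $Pz=z+o(1)$. Uniformly for $u_k=w_k^{[\lambda]}+t'y_k$ with $t'\in[0,1]$,
$$\sum_k|\bar u_k-e_k|^2+\sum_{k\ne j}|\overline{Pu_k}-e_k|^2=o(1).$$
So (14) gives
$$\sum_{k\ne j}\big|\nabla q(u_k)-2\bar z_k\bar z+\bar z_k^2e_k\big|^2=o(1).$$
The term $k=j$ in (13) is $O(|y_j|)$. Also, $m(W^{[\lambda]}+Y)-m(W^{[\lambda]})=\sum_kY_{kk}+o(K^{-1/2})$. Therefore
$$z^\top\nabla^2H_\xi(v)z=2\rho\,z^\top Y^{\rm o}z+\rho\sum_k(|z|^2+z_k^2)Y_{kk}+O(|y_j|)+o(K^{-1/2}).$$

Now average over $j$. The index $j=1$ contributes $O(K^{-3/2})$, and $K^{-1}\sum_j|y_j|=O(1/K)$. With our choice of $\theta$,
$$\langle J,\xi\rangle=(1+\rho)\langle Y_0,Y^{\rm o}\rangle+(\text{a linear function of }Y^{\rm d})+o(1/K).$$
Since $Y_0$ is symmetric, completing the square proves (9).

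**Step 3: the cost of a sign pattern.** Lagrange multipliers give, for zero-diagonal $K\times K$ matrices $S$,
$$\min_{S\mathbf 1=y}Q(S)=(1-\rho^2)\,y^\top\big[(K-1+\rho)I-\rho\mathbf 1\mathbf 1^\top\big]^{-1}y. \tag{10}$$
Suppose $y=u-\alpha\bar{\mathbf 1}+o(1)$, where $u$ is bounded and has $O(1)$ nonzero entries. Then (10) equals
$$K^{-1}\big[(1-\rho^2)|u|^2+(1+\rho)\alpha^2+o(1)\big]. \tag{11}$$

Return to the student's $Y$. The odd part of $h-p$ is $Y\mathbf 1-b'+(1-\lambda)b+o(1)$, and its norm is at most $\Delta=o(1)$. Moreover, $Y^{\rm d}\mathbf 1=o(1)$ and $Y_0\mathbf 1=\alpha z+o(1)$. Define $\gamma$ by $\gamma e_1=(1-\lambda)b+\alpha e_1$. Then
$$(Y^{\rm o}-Y_0)\mathbf 1=b'-\gamma e_1-\alpha\bar{\mathbf 1}+o(1).$$
So $Q(Y^{\rm o}-Y_0)$ is at least (11) with $u=b'-\gamma e_1$.

**Step 4: a competitor.** Let $S$ attain (10) for $y=2e_1-(1-\lambda)b-Y_0\mathbf 1$, and put $\widetilde Y=Y^{\rm d}+Y_0+S$. Then $Q(S)$ equals (11) with $u=(2-\gamma)e_1$. Since $Q(S)\ge(1-\rho)\|S\|_F^2$, we have $\|\widetilde Y\|_F=O(K^{-1/2})$. Also $\sum_k\widetilde Y_{kk}=\mathbb E\xi_Y/\sqrt\rho=O(K^{-1/2})$. By Lemma 1(b), Step 2 applies to $\widetilde Y$.

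Give $W^{[\lambda]}+\widetilde Y$ the signs $(-1,1,\dots,1)$. The odd part of this network differs from that of $p$ by $o(1)$. Remove the difference with Lemma 2(b), and call the result $h'$. The even part moves by $o(K^{-1/2})$. By (4), the left side of (9) changes by $o(1/K)$.

Apply (7) to $h$ and $h'$. Its sampling term is $O(\eta K^{-3/4})=o(1/K)$, and the terms $\Gamma(Y^{\rm d})$ cancel. We obtain
$$|b'-\gamma e_1|^2\le(2-\gamma)^2+o(1).$$
In every round $\gamma\ge2(1-\lambda)$. Hence every $b'\in\{0,2\}^K$ other than $2e_1$ satisfies
$$|b'-\gamma e_1|^2-(2-\gamma)^2\ge\min\{4,\,4(\gamma-1)\}\ge4(1-2\lambda)>0.$$
For large $K$ this forces $b'=2e_1$. ∎

As a check, (10) with $y=2e_1$ gives $(4+o(1))(1-\rho^2)/K$. Dividing by $8$ to match normalizations recovers the loss $(\tfrac12-\tfrac2{\pi^2})/K$ of Arjevani & Field (2021).

## F Proofs of the preliminary lemmas

### F.1 Proof of Lemma 1

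**(a)** Let $T_n(U)=\sum_j|u_j|\,\bar u_j^{\otimes n}$, where zero columns contribute zero. The Hermite expansion, used in this way by Ge et al. (2018), gives
$$\|\xi\|^2=\sum_n\hat c_n^{\,2}\|T_n(U)-T_n(W)\|_F^2.$$
Here $\hat c_n$ are the Hermite coefficients of the absolute value, and $\hat c_0,\hat c_2,\hat c_4\ne0$. It suffices to control the weights by $T_4$.

Choose an invertible $L$ with $L\bar w_j=|w_j|^{-1/4}e_j$ and $\|L\|_{\rm op},\|L^{-1}\|_{\rm op}\le C$. The odd map $\Psi(u)=|L\bar u|^3Lu$ sends $w_j$ to $e_j$. Applied columnwise, it satisfies $T_4(\Psi U)=L^{\otimes4}T_4(U)$. Its inverse has the same form with $L^{-1}$ and is $C$-Lipschitz. We may therefore assume $w_j=e_j$.

Let $d_i$ be the distance from $u_i$ to $\{\pm e_1,\dots,\pm e_K\}$. Since $\sum_{j\le K}\langle\bar u_i,e_j\rangle^4\le\max_{j\le K}|\langle\bar u_i,e_j\rangle|$, expanding the square gives
$$\|T_4(U)-T_4(W)\|_F^2\ge\sum_id_i^2+\sum_{i\ne k}|u_i||u_k|\langle\bar u_i,\bar u_k\rangle^4.$$

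For each $j$ that has a column within $1/4$ of $\pm e_j$, match one such column to $e_j$ with the correct sign. Match the remaining columns arbitrarily. Such a column $u_i$ is within $d_i+2$ of its match.

- If $d_i>1/4$, this distance is at most $9d_i$.
- Otherwise $u_i$ shares its axis with a column $u_k$ matched earlier, and the term $(i,k)$ of the second sum is at least an absolute constant.

Summing the squared distances proves (a).

**(b)** We use the arc-cosine kernel (Cho & Saul, 2009):
$$\mathbb E|\langle v,x\rangle\langle u,x\rangle|=\rho|u||v|\big(\sqrt{1-t^2}+t\arcsin t\big),\qquad t=\langle\bar u,\bar v\rangle. \tag{12}$$
The derivative of $A_W$ in a direction $V$ is $\sum_j\xi_j$, where $\xi_j=\langle v_j,x\rangle\operatorname{sgn}\langle w_j,x\rangle$. Put $t_{jk}=\langle\bar w_j,\bar w_k\rangle$ and $a_{jk}=\langle v_j,\bar w_k\rangle$. For $j\ne k$, differentiating (12) gives
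$$\frac{\operatorname{Cov}(\xi_j,\xi_k)}{\rho}=\langle v_j,v_k\rangle\arcsin t_{jk}+\frac{a_{jj}a_{kk}+a_{jk}a_{kj}-t_{jk}(a_{jj}a_{kj}+a_{jk}a_{kk})}{\sqrt{1-t_{jk}^2}}-a_{jj}a_{kk}.$$

The matrix $(t_{jk})$ has spectrum in $[c,C]$, so $|t_{jk}|\le1-c$ for $j\ne k$. The right side thus equals $t_{jk}\langle v_j,v_k\rangle$ up to an error of at most
$$C\big[t_{jk}^2(|v_j|^2+|v_k|^2)+a_{jk}^2+a_{kj}^2\big].$$
The spectral bound also gives $\sum_kt_{jk}^2\le C$, $\sum_ka_{jk}^2\le C|v_j|^2$ and $\sum_{j,k}t_{jk}\langle v_j,v_k\rangle\le C\|V\|_F^2$. Since $\operatorname{Var}\xi_j\le|v_j|^2$, we get $\operatorname{Var}\sum_j\xi_j\le C\|V\|_F^2$ throughout $\mathcal B$. Integrating from $W$ to $U$ and adding the mean proves (b).

**(c)** Let $P$ be the projection onto $v^\perp$. For a direction $a$, put $\hat a=\overline{Pa}$. Differentiating (12) twice in $v$, as in Safran & Shamir (2018), gives
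$$a^\top\nabla^2H_\xi(v)a=\frac{\rho|Pa|^2}{|v|}\Big[m(U)-m(W)+\sum_k\big(q(u_k)-q(w_k)\big)\Big], \tag{13}$$
where $q(u)=|Pu|-|u|+\langle\hat a,u\rangle^2/|Pu|$, extended by continuity. The left side is zero if $Pa=0$. The function $q$ is even, and off the line $\mathbb Rv$,
$$\nabla q(u)=\overline{Pu}-\bar u+2\langle\hat a,\overline{Pu}\rangle\hat a-\langle\hat a,\overline{Pu}\rangle^2\,\overline{Pu}. \tag{14}$$

Put $\omega(u)^2=\langle\bar u,\bar v\rangle^2+\langle\bar u,\hat a\rangle^2$. Then $|\langle\hat a,\overline{Pu}\rangle|\le\omega(u)$ and $|\overline{Pu}-\bar u|\le\sqrt2\,\omega(u)$. It follows that
$$|q(u)|\le|u|\,\omega(u)^2,\qquad|\nabla q(u)|\le5\,\omega(u).$$
We know that $|m(U)-m(W)|\le C\|\xi\|$. For the sum in (13) there are two cases.

- If $\|\xi\|\le c$, part (a) lets us assume $\|U-W\|_F\le C\|\xi\|\le1/4$. Along the segment from $W$ to $U$, the values $\omega^2$ of the columns sum to at most $C$. By Cauchy–Schwarz, the sum in (13) has absolute value at most $C\|\xi\|$.
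- If $\|\xi\|>c$, its absolute value is at most $2\|T_2(U)\|_{\rm op}+2\|T_2(W)\|_{\rm op}\le C+C\|\xi\|$, which is again $O(\|\xi\|)$.

This proves the Hessian bound. Since $\langle A_{W_0},\xi\rangle$ is the sum of $H_\xi$ over the columns of $W_0$, Taylor's formula gives (4). ∎

### F.2 Proof of Lemma 2

**(a)** The points $\pm w_j^*$ are at least $\sqrt2$ apart. For $U,W\in\mathcal B$, the identity is therefore the best signed matching in Lemma 1(a). This gives the first bound. The second follows from
$$\tfrac34|s-s'|\le|W(s-s')|\le|Us'-Ws|+\sqrt K\,\|U-W\|_F.$$
The last claim is Lemma 1(a) with $W=W^*$.

**(b)** We have $\|W'-W\|_F=|y|/\sqrt K$. Along the segment from $W$ to $W'$, the derivative of $m$ is $\langle y,\sum_js_j\bar w_j\rangle/K$, whose absolute value is at most $C|y|/\sqrt K$. Apply Lemma 1(b). ∎

### F.3 Proof of Lemma 3

We use three published facts, each with absolute constants.

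- A list of $n$ polynomials of degree at most two in $k\le n$ variables has at most $(Cn/k)^k$ positivity patterns (Warren, 1968).
- Suppose a class of sets has at most $e^{n\nu}$ traces on any $2n$ points. With probability at least $1-8e^{-n\nu}$, every set in the class satisfies $|\mathbb P_n-\mathbb P|\le C(\sqrt{\nu\mathbb P}+\nu)$ (Boucheron et al., 2005, Theorem 5.1).
- A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35).

Consider one sample of size $n$, and normalize $\|\xi\|=\|\xi'\|=1$. By Lemma 1(a), there are vectors with $\sum_{j=0}^K|v_j|\le C\sqrt K$ such that
$$|\xi(x)|\le\sum_{j=0}^K|\langle v_j,x\rangle|.$$
The same holds for $\xi'$. Consequently,
$$\mathbb P(|\xi\xi'|>t)\le4e^{-ct/K},\qquad\sum_{i\in I}|\xi\xi'(x_i)|\le CK\|X_I\|_{\rm op}^2,$$
where $X_I$ has rows $x_i$, $i\in I$.

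The sets $\{\pm\xi\xi'>t\}$ depend on $4K$ weight vectors and one threshold. On $2n$ points there are at most $(Cn/d)^{4Kd}$ activation patterns. Given a pattern, each membership condition is quadratic in the parameters. So there are at most $(Cn/d)^{9Kd}$ traces, and the deviation bound applies with $\nu=CKd\log(n/d)/n$.

Choose $t_0=CK\log(1/\nu)$ so that $\mathbb P(|\xi\xi'|>t_0)\le\nu$. Integrate the deviation bound over $[0,t_0]$, using Markov's inequality $\mathbb P(|\xi\xi'|>t)\le1/t$. The empirical and population means of $\xi\xi'$, clipped at $\pm t_0$, then differ by at most $C(\sqrt{\nu t_0}+\nu t_0)$.

Clipping changes the population mean by at most $C\nu t_0$. It affects at most $k=\lceil Cn\nu\rceil$ sample points. By a union bound, with probability at least $1-e^{-k}$, all index sets of size $k$ satisfy $\|X_I\|_{\rm op}^2\le Ck\log(en/k)$. So clipping also changes the empirical mean by at most $C\nu t_0$.

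Finally, $\nu t_0\le CK^2(d/n)\log^2(n/d)\le c\eta^2$ under (3). The failure probability for each sample is at most $e^{-Kd}$. ∎

### F.4 Proof of Lemma 4

The definitions give
$$h-f_*=(h-p)+(1-\lambda)(f-f_*)-J,$$
$$h-f=(h-p)+\lambda(f_*-f)-J,\qquad f-p=\lambda(f-f_*)+J.$$
Take the inner product of each identity with its left side. Since $J$ is even, (4) controls the term containing $J$. This proves (6), and also $\|h-f\|\le\Delta+\lambda\mathcal E+C\lambda r^2$.

With $\xi=h-h'$,
$$F(h)-F(h')=\lambda\langle\xi,\xi+2(h'-f_*)\rangle_N+(1-\lambda)\langle\xi,\xi+2(h'-f)\rangle_M.$$
The population version of the right side is $\Delta^2-\Delta'^2-2\langle J,\xi\rangle$. By Lemma 3, the two differ by at most
$$\eta\|\xi\|\big(\|\xi\|+2\lambda\|h'-f_*\|+2\|h'-f\|\big).$$
Apply the bounds just proved to $h'$, and use $r^2\le C\mathcal E$ and $\|\xi\|\le\Delta+\Delta'$. This gives (7).

For (8), use $|\langle J,\xi\rangle|\le C\lambda r^2(\Delta+\Delta')$, divide (7) by $\Delta+\Delta'$, and absorb the term $C\eta\Delta$. ∎

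### F.5 Proof of Lemma 5

Write $h=f_U$ with $U\in\mathcal B$. Put $Y=U-W^{[\lambda]}$, $b=\mathbf 1-s\ne0$ and $\Delta=\|h-p\|$. By Lemma 2(a), both $U$ and $W$ are within $C\vartheta$ of $W^*$, and $\|Y\|_F\le C\min\{\Delta,\vartheta\}$.

The odd part of $h-p$ is
$$\psi=Y\mathbf 1+(1-\lambda)Wb.$$
Since $|\psi|\le\Delta$, we get $2\le|b|\le C\sqrt K\Delta$. This is the lower bound.

Now reflect $U$ through $W^{[\lambda]}$, shrink by $\beta$, and correct the odd part:
$$U_1=W^{[\lambda]}-\beta Y,\qquad y=-\beta(U-W^*)b,\qquad U_2=U_1+ys^\top/K.$$
Both $U_1$ and $U_2$ are within $C\vartheta$ of $W^*$. Hence $h'=f_{U_2,s}$ lies on the teacher's sheet. The odd part of $h'-p$ is exactly
$$-\beta Ys-\lambda W^*b+y=-\beta\psi.$$

For the even part, note that $W^{[\lambda]}=\lambda U+(1-\lambda)U_1$ and
$$A_{U_1}-A_{W^{[\lambda]}}=-\beta\big(A_U-A_{W^{[\lambda]}}\big)+\frac{\lambda A_U+(1-\lambda)A_{U_1}-A_{W^{[\lambda]}}}{1-\lambda}.$$
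Taking the inner product with the left side and using (4) gives
$$\|A_{U_1}-A_{W^{[\lambda]}}\|\le\beta\|A_U-A_{W^{[\lambda]}}\|+C\vartheta\Delta.$$
By Lemma 2(b), $\|A_{U_2}-A_{U_1}\|\le C\vartheta|b|/\sqrt K\le C\vartheta\Delta$. Combining the even and odd parts yields $\|h'-p\|\le(\beta+C\vartheta)\Delta$. ∎
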